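# Fixed Points and Stability of Model-free Linear Quadratic Control with Measurement Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study model-free policy iteration for the Linear Quadratic (LQ) problem when the state is measured with noise. The estimated value functions are then biased, however much data is collected. We ask whether the biased iteration has any stabilizing gain to converge to. We prove that a stabilizing fixed point exists, for all cost weights, under a noise-weighted version of the Hautus test. The test holds at every noise level for a class of systems that includes all fully actuated ones. For second-order single-input systems, we show that the test is sharp in every feedback equivalence class. Beyond it lies an open set of problems, some of them open-loop stable, with no stabilizing fixed point. On these problems, every run of averaged policy iteration loses stability or has unbounded cost. For each second-order system, we also find the exact threshold that decides whether slow adaptation can preserve stability. This threshold does not depend on the cost weights.**

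***Index Terms*— Linear Quadratic Control, Reinforcement Learning, Measurement Noise**

## I. Introduction

Reinforcement Learning (RL) designs controllers from closed-loop data. A controller learned from such data is then used to generate the next data set, so a systematic estimation error is fed back into the learning process. The Linear Quadratic (LQ) problem is a natural place to study this feedback, because the iteration without errors is fully understood [2].

With exact state measurements, model-free policy iteration has finite-sample guarantees [3], [4], and it tolerates sufficiently small evaluation errors [5], [6]. Adib Yaghmaie, Gustafsson and Ljung [1] add measurement noise. Their algorithms, like that of [3], are greedy with respect to the average of all past estimates. They prove stability and convergence assuming small estimation errors, and they find in simulation that averaging produces fewer unstable controllers. They also show that the estimates are biased. Hence, more data does not make the errors small, and it is not known whether the algorithms have a possible limit.

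A related topic is learning under partial observation. For finite models, Q-learning with a continuous action selection rule has a fixed point [7]. Equilibria of misspecified learning exist on infinite state spaces if the action space is compact and the stationary distributions are tight [8]. Both assumptions fail in the LQ problem, where the state covariance diverges at the stability boundary. Gözel [9] locates the fixed point of an actor-critic method with one observed, directly actuated coordinate, and shows that it escapes to infinite gain under fast sampling. In adaptive control, degree theory has been used to find periodic solutions under unmodeled dynamics [10], and sign conditions are known to govern slow adaptation [11], [12]. We borrow both ideas.

This paper has two contributions. The first is an existence theorem for stabilizing fixed points in any dimension, which does not require small noise (Theorem 1). The second is a sharp analysis of second-order systems, covering both the preservation of stability (Theorem 2) and the disappearance of the fixed point (Theorem 3).

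Section II states the problem, and Section III gives the large-sample limit of the algorithms. Sections IV and V contain the main results. Section VI gives examples and Section VII concludes. Appendix I lists the classical results that we use, and Appendix II contains the proofs. The main notation is in Table I.

**TABLE I: Notation.**

| Symbol | Meaning |
|---|---|
| $W,\ V$ | Process and measurement noise covariances ($W_w,\ W_v$ in [1]) |
| $Q,\ R$ | Output and control weights ($R_y,\ R_u$ in [1]) |
| $L=A+BK$ | Closed-loop matrix |
| $\mathcal K$ | Set of gains for which $L$ is stable (spectral radius below one) |
| $K^*$ | Optimal gain for $V=0$ |
| $\xi^*,\ \mu$ | Conjugate transpose of $\xi$, smallest eigenvalue of $W$ |

## II. Linear Quadratic Problem

### A. The system and the cost

Consider
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=x_k+v_k, \tag{1}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $(A,B)$ stabilizable. The noises are independent white Gaussian sequences with zero mean and covariances $W>0$ and $V\ge0$. The running cost is $r(y,u)=y^TQy+u^TRu$ with $Q,R>0$.

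Under $u_k=Ky_k$ with $K\in\mathcal K$, the stationary covariances $\Sigma$ of $x_k$ and $S$ of $y_k$ satisfy
$$\Sigma=L\Sigma L^T+W+BKVK^TB^T,\qquad S=\Sigma+V. \tag{2}$$
The average cost is $\lambda(K)=\mathrm{Tr}((Q+K^TRK)S)$, and we set $\lambda=\infty$ outside $\mathcal K$. A bound on $\lambda$ bounds both $K$ and $\Sigma$. By (2), the sublevel sets of $\lambda$ are therefore compact subsets of $\mathcal K$.

### B. The model-free algorithms

We study Algorithms 2 and 4 of [1] with sample means replaced by stationary expectations. This is the limit of long rollouts and long waiting times between probing actions. Let $y$ be a stationary output under $K$, and let $y_+$ be the next output.

Both algorithms first find a symmetric $P$ from the least-squares temporal difference equation, with $u=Ky$:
$$\mathbf E\big[yy^T\big(y^TPy-y_+^TPy_+-r(y,Ky)+\lambda(K)\big)\big]=0. \tag{3}$$
They then apply $u=Ky+\eta$, where $\eta\sim\mathcal N(0,W_\eta)$ is independent and $W_\eta>0$, and solve a regression.

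- *Average off-policy learning* fits $2\eta^THy+u^TNu-y^TK^TNKy$ to $r(y,Ky)-\lambda-y^TPy+y_+^TPy_+$. We set $\Gamma=R+N$.
- *Average Q-learning* fits a quadratic form in $(y,u)$, with kernel $G$, to $r(y,u)-\lambda+y_+^TPy_+$. We set $\Gamma=G_{22}$ and $H=G_{21}$.

The next gain minimizes the average of all fitted functions:
$$K^{i+1}=-\Big(\sum_{j=1}^i\Gamma^j\Big)^{-1}\sum_{j=1}^iH^j. \tag{4}$$
We call (4) the *averaged iteration*. A run stops if it leaves $\mathcal K$.

## III. The Perceived System

For $K\in\mathcal K$, define
$$A_K=A(I-VS^{-1}),\qquad F=A_K+BK. \tag{5}$$

**Lemma 1:** The matrix $F$ is stable and $S\ge FSF^T+W$. The unique solution of (3) satisfies
$$P=Q+K^TRK+F^TPF, \tag{6}$$
and both regressions give $\Gamma=R+B^TPB$ and $H=B^TPA_K$.

We call $(A_K,B)$ the *perceived system*. The gain that is greedy with respect to a single estimate is
$$T(K)=-(R+B^TPB)^{-1}B^TPA_K. \tag{7}$$
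This is one step of Hewer's method for the perceived system. We call $K^{i+1}=T(K^i)$ the *greedy iteration*.

A *fixed point* is a gain $K\in\mathcal K$ with $T(K)=K$. Equivalently, $K$ stabilizes $(A,B)$ and is the optimal state feedback for $(A_K,B)$. The map $T$ is smooth on $\mathcal K$. If either iteration converges to a stabilizing gain, that gain is a fixed point.

**Problem 1:** Determine when a fixed point exists, and when averaging can keep the iterates stabilizing.

*Remark 1:* Lemma 1 is the Gaussian form of a known principle: temporal difference methods evaluate the Markov model fitted to the stationary observations [13], [9]. It uses $\mathbf E[v_k|y_k]=VS^{-1}y_k$. This dependence is omitted in [1, Lemma 9], which we do not use.

## IV. Existence of a Fixed Point

**Theorem 1:** Assume that
$$\xi^*(A-zI)W(A-zI)^*\xi>\mathrm{Re}\big[\bar z\,\xi^*(A-zI)V\xi\big] \tag{8}$$
for all $z\in\mathbb C$ with $|z|\ge1$ and all nonzero $\xi\in\mathbb C^n$ with $\xi^*B=0$. Then, for all $Q,R>0$, the set of fixed points is nonempty and compact. If $m=1$ and $(A,B)$ is controllable, it is enough to assume (8) for $|z|=1$.

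For $V=0$, condition (8) is the Hautus test for stabilizability. Like that test, it is unchanged when $A$ is replaced by $A+BM$.

**Corollary 1:** A fixed point exists for all $Q,R>0$ in each of the following cases.

1. $\operatorname{rank}B=n$.
2. $|\xi^*AV\xi|\le\xi^*V\xi$ whenever $\xi^*B=0$.
3. $\|V\|<\mu\delta$, where $\delta=\inf\{\|\xi^*(A/z-I)\|:\ |z|\ge1,\ \|\xi\|=1,\ \xi^*B=0\}>0$.

The first two cases do not involve $W$ or the scale of $V$, so they hold at every signal-to-noise ratio. For isotropic measurement noise, the second says that the compression of $A$ to the unactuated directions has numerical radius at most one. The matrix $A$ itself may be arbitrarily unstable.

## V. Analysis of Second-order Systems

In this section, $n=2$, $m=1$ and $(A,B)$ is controllable. Fix a real $\xi\ne0$ with $\xi^TB=0$, and let $\zeta_z=(A-zI)^T\xi$ for $z=\pm1$.

### A. The threshold for slow adaptation

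Consider the iteration with step sizes $\gamma_i\ge0$,
$$K^{i+1}=K^i+\gamma_i\big(T(K^i)-K^i\big). \tag{9}$$
The greedy iteration has $\gamma_i=1$, and the averaged iteration has $\gamma_i=\Gamma^i/\sum_{j\le i}\Gamma^j$. On an infinite averaged run, $\sum\gamma_i=\infty$, because $\prod_{j=2}^i(1-\gamma_j)=\Gamma^1/\sum_{j\le i}\Gamma^j\to0$.

For $-1<\nu<1$, let $K_{z,\nu}$ be the gain that places the poles at $z$ and $\nu$. Define
$$\sigma_z(\nu)=\frac{\zeta_z^T(W+BK_{z,\nu}VK_{z,\nu}^TB^T)\zeta_z}{1-\nu^2},\qquad 
\omega=\max_{z=\pm1}\ \sup_{|\nu|<1}\frac{z\,\zeta_z^TV\xi}{\sigma_z(\nu)}. \tag{10}$$

**Theorem 2:** Let $Q,R>0$ be arbitrary.

1. If $\omega<1$, a fixed point exists. Moreover, there is $\gamma_0>0$ such that every run of (9) with $\gamma_i\le\gamma_0$, from every $K^1\in\mathcal K$, stays in $\mathcal K$ and has bounded cost.
2. If $\omega>1$, there is a nonempty open set of stabilizing initial gains from which every run of (9) with $\sum\gamma_i=\infty$ leaves $\mathcal K$ in finitely many steps.

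Below the threshold, capping the steps of the averaged iteration makes it safe, and one cap works for all initial gains. Above the threshold, no cap and no choice of weights does so.

### B. Problems without a fixed point

**Theorem 3:** Assume that $A$ has the eigenvalues $0$ and $z\in\{1,-1\}$, and that
$$z\,\zeta_z^TV\xi>\zeta_z^TW\zeta_z. \tag{11}$$
Fix $Q>0$. The following hold for all sufficiently large $R$.

1. There is no fixed point. The same is true for all sufficiently close data $(A,B,W,V,Q,R)$.
2. For all these data, every run of the averaged iteration has $\sup_i\lambda(K^i)=\infty$.
3. For the unperturbed data, $A+BT(K^*)$ has an eigenvalue strictly outside the unit circle. If also $\inf_{\mathcal K}z\,\mathrm{Tr}(A_K)>0$, the greedy iteration leaves $\mathcal K$ within a number of steps that is independent of $K^1$ and $R$.

The nearby data include open-loop stable systems, for which $u=0$ has finite cost. Theorems 2 and 3 together show that (8) cannot be improved.

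**Corollary 2:** If (8) holds at $z=1$ and $z=-1$, every system $(A+BM,B)$ has a fixed point for all weights. If (8) is strictly reversed at one of these points, some system $(A+BM,B)$ has no fixed point for any fixed $Q$ and all large $R$.

*Remark 2:* Persistent probing restores the test. Suppose that $\eta$ is applied at every step, and that $G$ is estimated by least-squares temporal differences with the constant $\lambda$ fitted as an additional parameter. Then $W$ becomes $W+BW_\eta B^T$ in (2). By (13) below, the conditional mean of the temporal difference given $(y,u)$ is a quadratic form plus a constant. It is orthogonal to all such functions, so it vanishes. The greedy gain is thus (7) for the new $W$. Since $\zeta_z^TB\ne0$, a large $W_\eta$ enforces (8) at $z=\pm1$.

## VI. Examples

### A. The data center benchmark

The benchmark of [1] has $B=I$. By Corollary 1, it has a fixed point at every noise level and for all weights.

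### B. An underactuated system

For $0<a\le1/3$, let
$$A=\begin{bmatrix}1+a&a\\-1-a&-a\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad W=I,\qquad V=\kappa I. \tag{12}$$
The eigenvalues of $A$ are $1$ and $0$. With $\xi=(1,0)^T$, we have $\zeta_1=(a,a)^T$ and $\omega=\kappa/(2a)$.

For $\kappa<2a$, a fixed point exists and slow adaptation is safe. For $\kappa>2a$, Theorem 3 applies. Failure is therefore possible at an arbitrarily high signal-to-noise ratio. It also occurs for $W=V=I$, the covariances used in [1].

Write $A=p\ell^T$ with $p=(1,-1)^T$ and $\ell=(1+a,a)^T$. Since $S\ge(1+\kappa)I$ and $\|p\|\|\ell\|<2$, for $\kappa\le1$ we have
$$\mathrm{Tr}(A_K)=1-\kappa\,\ell^TS^{-1}p\ge1-\tfrac12\|p\|\|\ell\|>0 .$$
So for $2a<\kappa\le1$ and large $R$, the greedy iteration destabilizes (12) from every initial gain.

### C. Discussion

Near the stability boundary, the slow mode has a very large variance. The learner locates its pole accurately and tries to move it inward. The effect of the input on that mode, however, is inferred through a second coordinate whose variance stays bounded. Measurement noise can reverse the sign of this effect, see (17). The learner then moves the pole outward.

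## VII. Conclusion and Future Works

We have shown that a noise-weighted Hautus test guarantees a stabilizing fixed point for model-free LQ control. For second-order systems, the test is sharp, and the number $\omega$ decides whether slow adaptation preserves stability. Our results concern the large-sample limit. We have not proved uniqueness of the fixed point or convergence to it. The case $\omega=1$ and the exact thresholds for higher-order systems also remain open.

## Appendix I: Classical Results

**(F1)** If $X\ge0$ and $X-MXM^T>0$, then $M$ is stable.

**(F2)** Let $V=0$. Then $T$ maps $\mathcal K$ into $\mathcal K$, its only fixed point is $K^*$, and the solution of (6) is smallest at $K^*$ [2]. The gain $K^*$ is continuous in $(A,B,Q,R)$ when $(A,B)$ is stabilizable and $Q,R>0$ [14].

**(F3)** The Brouwer degree on a bounded open set is constant along a homotopy with no zeros on the boundary. A nonzero degree implies a zero [15].

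**(F4)** Let $f$ be a smooth vector field on an open set, and let $K^{i+1}=K^i+\gamma_if(K^i)$ stay in a compact subset, with $\gamma_i>0$, $\sum\gamma_i=\infty$ and $\sum\gamma_i^2<\infty$. Then the limit points form a nonempty compact invariant set of $\dot K=f(K)$ [16, Ch. 2].

**(F5)** A nonempty compact invariant set of a smooth planar vector field contains an equilibrium or a periodic orbit. In a simply connected domain, a periodic orbit encloses an equilibrium [17].

## Appendix II: The Proofs

### A. Proof of Lemma 1

The vector $x-(I-VS^{-1})y=VS^{-1}y-v$ is uncorrelated with $y$, and hence independent of it. Therefore
$$y_+=A_Ky+Bu+d, \tag{13}$$
where $d$ is independent of $(y,u)$, with zero mean and covariance $\Omega\ge W$. Taking $u=Ky$ gives $S=FSF^T+\Omega$, so $F$ is stable by (F1).

For symmetric $P$, let $D=P-F^TPF-Q-K^TRK$. The scalar factor in (3) has mean zero. By (13), its conditional mean given $y$ is $y^TDy-\mathrm{Tr}(DS)$. The Gaussian fourth-moment formula turns (3) into $2SDS=0$, which is (6).

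It follows that $\lambda=\mathrm{Tr}(P\Omega)$, and so
$$\mathbf E[y_+^TPy_+-\lambda\mid y,u]=(A_Ky+Bu)^TP(A_Ky+Bu).$$
Together with (6), this shows that the conditional mean of each regression target has the fitted form, with the stated $\Gamma$ and $H$. The coefficients are unique because $(y,\eta)$ is nondegenerate. ∎

### B. Two auxiliary lemmas

**Lemma 2:** Let $K\in\mathcal K$, $M\in\{L,F\}$, $|z|=1$ and $p\in\mathbb C^n$. With $c_0=2(1+\|V\|/\mu)/\mu$,
$$\|S^{-1}p\|\le c_0\|(M-zI)p\|, \tag{14}$$
$$\|S^{-1}\|\le c_0\big(1-(\det M)^2\big). \tag{15}$$

*Proof:* Both $(X,M)=(\Sigma,L)$ and $(X,M)=(S,F)$ satisfy $X-MXM^T\ge\mu I$. Let $h=X^{-1}p$ and write $M^Th=\bar zh+s$. Then
$$\mu\|h\|^2\le h^*Xh-(\bar zh+s)^*X(\bar zh+s)\le2|s^*Xh|=2|h^*(M-zI)p|.$$
Thus $\|X^{-1}p\|\le(2/\mu)\|(M-zI)p\|$. Taking determinants in $MXM^T\le X-\mu I$ gives
$$(\det M)^2\le\det(I-\mu X^{-1})\le1-\mu\|X^{-1}\|.$$
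For $X=\Sigma$, conclude with $S^{-1}=(I-S^{-1}V)\Sigma^{-1}$ and $\|S^{-1}\|\le1/\mu$. ∎

**Lemma 3:** Consider problem data converging to $(A,B,W,V,Q,R)$, with $W,Q,R>0$. Let $K_j$ be a fixed point of the $j$th problem, and assume $S_j^{-1}\to Z$. If $(A(I-VZ),B)$ is stabilizable, then $K_j$ converges to a fixed point of the limit problem.

*Proof:* Each $K_j$ is optimal for its perceived system. By (F2), $K_j\to K$ with $\bar F=A(I-VZ)+BK$ stable. The spectral radius of $L=A+BK$ is at most one. If $Lp=zp$ with $|z|=1$, then (14) gives $Zp=0$. Hence $\bar Fp=zp$ and $p=0$. So $K\in\mathcal K$, and $T(K)=K$ by continuity. ∎

### C. Proofs of Theorem 1 and Corollary 1

For $t\in[0,1]$, let $T_t$ be the map (7) with $V$ replaced by $tV$. We first show that
$$\{(K,t)\in\mathcal K\times[0,1]:\ T_t(K)=K\}$$
is compact.

Take a sequence $(K_j,t_j)$ in this set. Since $S_j\ge W+t_jV$, we may assume that $t_j\to t$ and $S_j^{-1}\to Z$, with $Z(W+tV)Z\le Z$. By Lemma 3, it is enough to show that $(A(I-tVZ),B)$ is stabilizable.

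Suppose it is not. Then $\xi^*B=0$ and $\xi^*A(I-tVZ)=z\xi^*$ for some $\xi\ne0$ and $|z|\ge1$. Let $\zeta=(A-zI)^*\xi$, which is nonzero because $(A,B)$ is stabilizable. The eigenvector equation reads
$$\zeta=Zg,\qquad g=tVA^T\xi=tV(\zeta+\bar z\xi).$$
Consequently,
$$\zeta^*(W+tV)\zeta\le g^*Zg=\zeta^*g=t\zeta^*V\zeta+t\bar z\zeta^*V\xi .$$
This gives $0<\zeta^*W\zeta\le t\,\mathrm{Re}(\bar z\zeta^*V\xi)$, which contradicts (8) since $t\le1$.

If $m=1$ and $(A,B)$ is controllable, then $\mathcal K$ is bounded and we may also assume that $K_j$ converges. In that case $z$ is an eigenvalue of a limit of the stable matrices $F_j$. So $|z|=1$, and (8) is needed only on the circle.

Now choose a bounded open set $\mathcal O$, with closure in $\mathcal K$, that contains the fixed points of every $T_t$. By (F2), the only zero of $K-T_0(K)$ is $K^*$. The derivative of $P$ vanishes there by minimality, and so does that of $T_0$. The degree of $K-T_0(K)$ on $\mathcal O$ is therefore one. By (F3), $T_1$ has a fixed point. This proves Theorem 1.

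For Corollary 1, condition (8) is vacuous in the first case. In the second, its right side is at most $(|z|-|z|^2)\xi^*V\xi\le0$. In the third, take $\|\xi\|=1$, so that $\|\zeta\|\ge\delta|z|$. The right side is then at most $|z|\|\zeta\|\|V\|<\mu\|\zeta\|^2$. Finally, $\delta>0$ follows from the Hautus test and compactness in $(1/z,\xi)$. ∎

### D. The boundary of the stability triangle

From now on, $n=2$ and $m=1$. The functions
$$\phi_+(K)=\det(I-L),\qquad\phi_-(K)=\det(I+L),\qquad\phi_0(K)=1-\det L$$
are affine in $K$, and $\mathcal K$ is the open triangle on which all three are positive. Its boundary consists of the two open edges $\{K_{\pm1,\nu}\}$ and the gains with both poles on the unit circle.

The map $T$ commutes with changes of state and input coordinates. It also commutes with $(A,K)\mapsto(-A,-K)$, which exchanges $z=1$ and $z=-1$. So it suffices to describe the edge $z=1$.

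Controllability gives $\zeta_1^TB\ne0$. In the coordinates $(\xi^Tx,\zeta_1^Tx)$, after scaling $u$, we have
$$A=\begin{bmatrix}1&1\\ *&*\end{bmatrix},\quad B=e_2,\quad\xi=e_1,\quad\zeta_1=e_2,\quad Le_1=e_1-\phi_+(K)e_2, \tag{16}$$
where $e_1,e_2$ are the unit vectors. Let $(\alpha,\beta)$ be the first row of $A_K$ in these coordinates.

**Lemma 4:** Let stabilizing gains $K_j$ converge to $K\in\partial\mathcal K$. If both poles of $L$ are on the unit circle, then $S_j^{-1}\to0$. If $K=K_{z,\nu}$, then
$$S_j^{-1}\to\frac{\zeta_z\zeta_z^T}{\sigma_z(\nu)+\zeta_z^TV\zeta_z}.$$
The same limits hold if the problem data also vary with $j$ and converge.

*Proof:* The first claim follows from (15). For the second, $\zeta_z^T(L-\nu I)=\xi^T(L-zI)(L-\nu I)=0$. So we can choose real matrices $U_j$ whose columns are left eigenvectors of $L_j$, converging to an invertible matrix with second column $\zeta_z$. In this basis, (2) is solved entry by entry. The $(1,1)$ entry of $U_j^TS_jU_j$ tends to infinity, the off-diagonal entry converges, and the $(2,2)$ entry tends to $\sigma_z(\nu)+\zeta_z^TV\zeta_z$. Inverting gives the claim. ∎

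Hence $A_K$ and $F$ extend continuously to the closed triangle. We have $A_K=A$ when both poles are on the circle. At $K_{1,\nu}$,
$$\alpha=1,\qquad\beta=\frac{\sigma_1(\nu)-V_{12}}{\sigma_1(\nu)+V_{22}},\qquad\text{where }V_{12}=\zeta_1^TV\xi. \tag{17}$$

**Lemma 5:** Let stabilizing gains $K_j$ converge to $K\in\partial\mathcal K$.

1. If $K=K_{1,\nu}$ and $\beta\neq0$ there, then $T(K_j)$ converges, and $\phi_+(T(K_j))$ has a nonzero limit with the sign of $\beta$.
2. If both poles are on the circle, then $T(K_j)$ is bounded and $\det(A+BT(K_j))\to0$.

*Proof:* Let $\bar F=\lim F_j$. In the second case, $\bar F=L$. In the first, $S_j^{-1}e_1\to0$ gives
$$\bar F=\begin{bmatrix}1&\beta\\0&f\end{bmatrix}.$$
Here $|f|<1$ by (15) with $M=F$, because $\lim S_j^{-1}\ne0$.

In both cases, $(\bar F,B)$ is controllable and $\bar F$ is not stable. By (6) and (F1), $\mathrm{Tr}P_j\to\infty$. Every limit point $X$ of $P_j/\mathrm{Tr}P_j$ satisfies $X=\bar F^TX\bar F\ge0$. If $B^TXB=0$, then $XB=X\bar FB=0$ and so $X=0$, which is impossible. Along the corresponding subsequence,
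$$T(K_j)-K_j=-\frac{RK_j+B^TP_jF_j}{R+B^TP_jB}\ \to\ \Delta=-\frac{B^TX\bar F}{B^TXB}.$$

In the first case, $\bar F^k\to e_1h^T$ with $h=(1,\beta/(1-f))^T$. Thus $X=X_{11}hh^T$ and $\Delta=-h^T/h_2$. By (16), $\phi_+(K+\Delta)=(1-f)/\beta$.

In the second case, $B^TX(L+B\Delta)=0$ with $B^TX\ne0$. So $L+B\Delta$ is singular. ∎

### E. Proof of Theorem 2

*Part 1.* Let $\omega<1$. By (17), $\beta>0$ on the closed edge $\phi_+=0$, and the symmetric statement holds on $\phi_-=0$. By Lemma 5, $T$ is bounded on $\mathcal K$. For $\phi\in\{\phi_+,\phi_-,\phi_0\}$, define
$$q_\phi(K)=\frac{\phi(T(K))}{\phi(K)}-1 .$$

We first show that each $q_\phi$ is bounded below. Let $L'=A+BT(K)$ and $F'=L'-AVS^{-1}$. The matrix $F'$ is stable, by (F2) applied to the perceived system. By (15),
$$\phi_0(T(K))>\det F'-\det L'=O(\|S^{-1}\|)=O(\phi_0(K)).$$
By (14) and (16), $F'e_1=e_1-\phi_+(T(K))e_2+O(\phi_+(K))$. Since $F'_{12}=\beta$,
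$$0<\det(I-F')=\beta\,\phi_+(T(K))+O(\phi_+(K)).$$
This bounds $q_{\phi_+}$ from below near the edge $\phi_+=0$, where $\beta$ is bounded away from zero. Away from that edge, boundedness of $T$ suffices. The case of $\phi_-$ is symmetric. Hence all $q_\phi\ge-C$ for some $C>0$.

Next, $\max_\phi q_\phi\to\infty$ at every boundary point. On the two open edges, this is Lemma 5(1). Where $\det L=1$, Lemma 5(2) gives $\phi_0(T(K_j))\to1$. Where $\det L=-1$, both $\phi_\pm(K_j)\to0$, while Lemma 5(2) and the identity $\phi_++\phi_-=2+2\det L$ give $\phi_+(T(K_j))+\phi_-(T(K_j))\to2$.

Let $\Pi=\phi_+\phi_-\phi_0$. Choose $\epsilon\in(0,\max_{\mathcal K}\Pi)$ such that $\max_\phi q_\phi\ge6C$ whenever $\Pi<\epsilon$, and set $\gamma_0=1/(2C)$. A step of size $\gamma\le\gamma_0$ multiplies each $\phi$ by $1+\gamma q_\phi\ge1/2$. So it stays in $\mathcal K$ and reduces $\Pi$ by a factor of at most eight. If $\Pi<\epsilon$, it multiplies $\Pi$ by at least
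$$(1-s)^2(1+6s)=1+s(1-2s)(4-3s)\ge1,\qquad s=\gamma C\le\tfrac12 .$$
Therefore $\Pi(K^i)\ge\min\{\Pi(K^1),\epsilon/8\}$ for all $i$, and the cost is bounded.

The set $\{K\in\mathcal K:\Pi\ge\epsilon/8\}$ is nonempty and compact. It is convex because $\log\Pi$ is concave. The step of size $\gamma_0$ maps it into itself, so Brouwer's theorem gives a fixed point.

*Part 2.* Let $\omega>1$. By symmetry, assume that $\beta<0$ at some $K_0=K_{1,\nu}$. By Lemma 5(1), there are $\epsilon,c,C>0$ such that
$$\|T(K)-K\|\le C,\qquad\phi_+(T(K))\le-c$$
for all $K\in\mathcal K$ with $\|K-K_0\|<2\epsilon$. In this region, a step moves $K$ by at most $C\gamma_i$ and lowers $\phi_+$ by at least $c\gamma_i$.

Take $K^1\in\mathcal K$ with $\|K^1-K_0\|<\epsilon$ and $\phi_+(K^1)<c\epsilon/C$. By induction, if $K^1,\dots,K^{i+1}\in\mathcal K$, then $\sum_{j\le i}\gamma_j<\epsilon/C$ and $\|K^{i+1}-K^1\|<\epsilon$. This cannot hold for all $i$. ∎

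### F. Proofs of Theorem 3 and Corollary 2

By symmetry, let $z=1$. In the coordinates (16), the second row of $A$ is zero and (11) reads $V_{12}>W_{22}$. With $K=(k_1,k_2)$,
$$F=\begin{bmatrix}\alpha&\beta\\k_1&k_2\end{bmatrix},\qquad T(K)=(T_1,T_2)=-\frac{P_{12}}{\Gamma}(\alpha,\beta),\qquad\Gamma=R+P_{22}. \tag{18}$$
We have $\phi_+=-k_1$, $\phi_-=2+2k_2-k_1$ and $\phi_0=1-k_2+k_1$. In particular, $-4<k_1<0$ on $\mathcal K$. At the boundary point $K=0=K_{1,0}$, equation (17) gives
$$\beta=\beta_0=\frac{W_{22}-V_{12}}{W_{22}+V_{22}}<0 .$$

*Step 1: $|\alpha|\le1$ on $\mathcal K$.* Let $\ell=(1,1)^T$. The $(1,1)$ entry of (2) is $\Sigma_{11}=\ell^T\Sigma\ell+W_{11}$, that is, $2\Sigma_{12}+\Sigma_{22}=-W_{11}$. Hence $\Sigma_{12}<0$ and $3\Sigma_{12}+\Sigma_{22}<0$. The Cauchy–Schwarz inequality gives $|e_1^T\Sigma\ell|\le\Sigma_{11}$, so $2\Sigma_{11}+\Sigma_{12}\ge0$.

Expanding $\alpha=1-\ell^TVS^{-1}e_1$ yields
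$$(1-\alpha)\det S=\det V+\Sigma_{22}(V_{11}+V_{12})-\Sigma_{12}(V_{12}+V_{22}),$$
$$(1+\alpha)\det S=2\det\Sigma+\det V+\Sigma_{22}V_{11}+(2\Sigma_{11}+\Sigma_{12})V_{22}-(3\Sigma_{12}+\Sigma_{22})V_{12}.$$
Since $V_{12}>0$, both right sides are sums of nonnegative terms.

*Step 2: a bound on the next gain.* The $(1,1)$ entry of (6) is
$$2\alpha|k_1|P_{12}=Q_{11}+\Gamma k_1^2-(1-\alpha^2)P_{11}.$$
By Step 1 and (18),
$$-T_1(K)\le\frac{|k_1|}2+\frac{Q_{11}}{2R|k_1|}. \tag{19}$$

*Step 3: small gains are destabilized.* We claim that for each $b>0$ there is $\epsilon_b>0$, independent of $R$, such that
$$K\in\mathcal K,\quad|k_2|\le b|k_1|,\quad|k_1|<\epsilon_b\quad\Longrightarrow\quad T_1(K)>0. \tag{20}$$

Take any stabilizing $K_j\to0$ in this cone, and any $R_j>0$. Then $F_j\to F_0=e_1(1,\beta_0)$. Let $D_j=Q+R_jK_j^TK_j$. The cone condition keeps $(D_j)_{11}/\mathrm{Tr}D_j$ bounded away from zero. Now
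$$(P_j)_{11}=\sum_{k\ge0}(F_j^ke_1)^TD_j(F_j^ke_1),$$
and $F_j^ke_1\to e_1$ for each fixed $k$. So $\mathrm{Tr}P_j/\mathrm{Tr}D_j\to\infty$.

By (6), every limit point of $P_j/\mathrm{Tr}P_j$ satisfies $X=F_0^TXF_0=X_{11}(1,\beta_0)^T(1,\beta_0)$. It has trace one, so $X_{12}<0$. Since $\alpha\to1$, (18) gives $T_1(K_j)>0$ for large $j$. This proves (20).

Note that $T_1(K)>0$ means $\phi_+(T(K))<0$, so the new closed loop has a real pole greater than one.

*Step 4: there is no fixed point.* At a fixed point, (19) gives $k_1^2\le Q_{11}/R$. The function $\alpha$ is continuous, does not depend on $R$, and equals one on the closed edge $k_1=0$. So $\alpha\ge1/2$ at the fixed point when $R$ is large. By (18), $|k_2|\le b|k_1|$ with $b=2\sup_{\mathcal K}|\beta|$. For large $R$, (20) then gives $k_1=T_1(K)>0$, a contradiction.

*Step 5: nearby data.* Fix such an $R$. Suppose that data converging to the present ones have fixed points $K_j$. After coordinate changes tending to the identity, we may assume $B_j=e_2$. The gains are bounded by controllability, so assume $K_j\to K$. By Step 4 and continuity, $K\in\partial\mathcal K$.

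By Lemma 4, the perceived matrices $\tilde A_j$ converge to $e_1(\alpha,\beta)$, evaluated at $K$. By Lemma 3 and Step 4, this limit is not stabilizable by $e_2$. Thus $\beta=0$ and $|\alpha|\ge1$.

By (7), $K_j=-(g_j,g_j')\tilde A_j$ with $g_j'=(P_j)_{22}/(R_j+(P_j)_{22})\in[0,1]$. The first component shows that $g_j$ is bounded. The second then gives $k_2=0$. The only boundary points with $k_2=0$ are $(0,0)$, where $\beta=\beta_0$, and $(-1,0)$, where $\beta=1$. Both contradict $\beta=0$. This proves part 1.

*Step 6: the averaged iteration.* Suppose that a run has bounded cost. It stays in a compact subset of $\mathcal K$, on which $\Gamma$ is bounded above and away from zero. Thus $c/i\le\gamma_i\le C/i$ in (9), for some $c,C>0$. By (F4), the planar vector field $T(K)-K$ has a nonempty compact invariant set in the triangle $\mathcal K$. By (F5), it has a zero in $\mathcal K$. This contradicts part 1 and proves part 2.

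*Step 7: the greedy iteration.* Equations (18) and (19) also hold for $V=0$, with $\alpha=\beta=1$. So $K^*$ has $k_1=k_2$ and $k_1^2\le Q_{11}/R$. For large $R$, (20) applies to $K^*$ and gives the first claim of part 3.

Finally, $\mathrm{Tr}(A_K)=\alpha$. If $\inf\alpha>0$, let $b=\sup|\beta|/\inf\alpha$. By (18), all greedy iterates after the first satisfy $|k_2|\le b|k_1|$. Let $R\ge2Q_{11}/\epsilon_b^2$. While $|k_1|\ge\epsilon_b$, (19) shows that a step either leaves $\mathcal K$ or multiplies $|k_1|$ by at most $3/4$. Once $|k_1|<\epsilon_b$, the next step leaves $\mathcal K$ by (20). Since $|k_1|<4$, the number of steps is bounded in terms of $\epsilon_b$ alone. This proves Theorem 3.

For Corollary 2, note that $\xi$ and $\zeta_z$ are the same for all systems $(A+BM,B)$, and that $\sigma_z(\nu)\ge\zeta_z^TW\zeta_z$. If (8) holds at $z=\pm1$, each of these systems has $\omega<1$, and Theorem 2 applies. If (8) is strictly reversed at $z$, choose $M=K_{z,0}$ and apply Theorem 3. ∎
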